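# Sprecher Networks in Sobolev Norms: A Diagonal Constraint and a Sharp Threshold

Claude

*Autonomous unpublished manuscript*

**Abstract.** Sprecher Networks (SNs) approximate every continuous function. We ask whether they also approximate derivatives, as physics-informed training requires. In general they do not. If the first block has no residual connection, a $C^1$ network with first mixing vector $\lambda$ satisfies $\lambda_j\partial_i u=\lambda_i\partial_j u$ wherever $x_i=x_j$, whatever its depth, width and lateral mixing. For generic $\lambda$ we determine the closure of these networks in every Sobolev space $W^{\sigma,p}$ with $\sigma\ge0$ and $1<p<\infty$. In particular, the networks are dense if and only if $\sigma\le 1+1/p$.

As a consequence, these networks cannot solve the Poisson benchmark of the paper that introduced them. The population loss always exceeds $10^{-3}$, and the least loss compatible with $L^2$ error $\varepsilon$ *grows* like $\varepsilon^{-2/3}$. We also find the exact order of the resulting regression error for piecewise-linear splines, and give a repair that adds no trainable parameters.

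## 1. Introduction and historical background

Whether a family of networks approximates functions and whether it approximates their derivatives are separate questions. The second one matters whenever a network is substituted into a differential equation. For multilayer perceptrons it was answered positively by Hornik, Stinchcombe and White [3].

**Sprecher's formula as an architecture.** Sprecher [2] wrote every continuous function on $[0,1]^n$ as
$$f(x)=\sum_{q=0}^{2n}\Phi\Big(\sum_{i=1}^n\lambda_i\,\phi(x_i+\eta q)+q\Big).\tag{1}$$
Hägg, Kohn, Marchetti and Shapiro [1] turned this formula into a trainable block, with splines for $\phi$ and $\Phi$, and stacked such blocks. Their networks inherit uniform universality from (1). They are tested on regression, on classification, and as physics-informed neural networks (PINNs).

**From values to derivatives.** In a Sprecher block all inputs share one function $\phi$, and all channels share one vector $\lambda$. This double sharing leads to our question: *which functions can an SN approximate together with their derivatives?* The question is not raised in [1], and we know of no other treatment.

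**Modern context.** For neighboring architectures the answers are positive. Kratsios, Kim and Furuya [4] prove approximation in Besov norms for residual Kolmogorov–Arnold networks. Ganguly, Tran and Sarkar [5] prove $C^k$ approximation of symmetric functions by sum pooling.

The first-order identity behind our results has two precedents. Amir et al. [6] use the degeneracy of sum pooling at coincident inputs to rule out bi-Lipschitz embeddings. For polynomials, the identity is the *quasi-invariance* condition satisfied by the deformed Newton sums of Sergeev and Veselov [7]; see also Etingof and Rains [8].

On the analytic side, Nachbin [9] characterized the dense subalgebras of $C^k$. Descriptions of $C^\infty$ closures by Taylor series appear in [10, 11]. Our closure theorem follows this tradition, but works in Sobolev norms. There the conditions that survive depend on $\sigma$, on $p$, and on how many coordinates coincide.

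### 1.1 Summary of results

The table concerns networks with at least two inputs and no residual connection in the first block.

| Question | Answer | Location |
|---|---|---|
| Closure in $W^{\sigma,p}$ for generic $\lambda$ | Explicit trace conditions on the diagonals | Theorem 1 |
| Density in $W^{\sigma,p}$ | Exactly when $\sigma\le1+1/p$ | Corollary 1 |
| Loss on the Poisson benchmark of [1] | Above $10^{-3}$ at every network size | Theorem 2 |
| Best $L^p$ error with $M$ piecewise-linear knots in the first block, counted over all channels | Order $M^{-1-1/p}$ for typical $C^1$ targets | Theorem 3 |

Section 5 shows how to remove the constraint.

## 2. Motivation and overview of the constraint

Throughout, $n\ge2$, $1<p<\infty$ and $\sigma\ge0$. Except in Section 4.1, $\Omega=(0,1)^n$. For non-integer $\sigma$, the space $W^{\sigma,p}$ is the Sobolev–Slobodeckij space.

**Definition 1 (Plain networks).** A scalar-output SN is *plain* if its first block has no residual connection and receives the raw input, possibly after one affine rescaling common to all coordinates. It then has the form
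$$u(x)=H\big(s_0(x),\dots,s_{d_1-1}(x)\big),\qquad s_q(x)=\sum_{i=1}^n\lambda_i\,\phi(x_i+\eta q)+q.\tag{2}$$
The map $H$ contains everything else: lateral mixing, the first outer spline, all later blocks and their residuals, normalization with frozen statistics, and the output head. A *one-block* network has $H(s)=\sum_q\Phi(s_q)$.

The "barebones" networks of [1] are plain.

**Definition 2 (Admissible networks).** Put $r=\max(1,\lceil\sigma\rceil)$. A network is *admissible* if each of its univariate functions is of class $W^{r,\infty}$ on an interval containing its arguments. Let $\mathcal S$ be the set of admissible plain networks. Let $\mathcal S_\lambda$ consist of those whose first mixing vector is a multiple of $\lambda$.

Provided inner splines are evaluated within their knot intervals, the piecewise-linear splines of [1] are admissible for $\sigma\le1$, and its $C^1$ cubic (PCHIP) splines for $\sigma\le2$.

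**Proposition 1 (Diagonal identity).** *A plain network with $C^1$ univariate functions satisfies*
$$\lambda_j\,\partial_iu=\lambda_i\,\partial_ju\qquad\text{on }\{x_i=x_j\}.\tag{3}$$

*Proof.* By (2), $\partial_iu=\lambda_i\sum_q(\partial_qH)\,\phi'(x_i+\eta q)$. The sum is the same for $i$ and $j$ when $x_i=x_j$. ∎

In particular, for every such network there is a unit vector $v\in\mathbb R^2$ with
$$v_1\partial_1u+v_2\partial_2u=0\qquad\text{on }\{x_1=x_2\}.\tag{4}$$
Indeed, any unit $v\perp(\lambda_1,\lambda_2)$ works. Training can change $v$, but cannot make it vary along the hyperplane. It remains to find which norms detect this constraint, and what other constraints exist.

## 3. Theoretical aspects

### 3.1 The closure theorem

Call $\lambda$ *generic* if its $2^n$ subset sums are distinct. This excludes only finitely many hyperplanes, and it makes every nonempty subset sum nonzero.

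**Notation for coincidences.** Fix a generic $\lambda$. For a partition $P$ of $\{1,\dots,n\}$ into *clusters*, put
$$Z_P=\{y: y_i=y_j\text{ for } i,j\text{ in the same cluster}\},\qquad V_P=\Big\{w:\sum_{i\in I}\lambda_iw_i=0\text{ for all }I\in P\Big\}.$$
Then $\mathbb R^n=Z_P\oplus V_P$, and $m_P:=\dim V_P=n-|P|$. The *pattern* of a point is the partition given by equality of its coordinates.

Let $A_P$ be the graded unital algebra of polynomials on $V_P$ generated by
$$\sum_{i\in I}\lambda_iw_i^k\qquad(I\in P,\ k\ge2).$$
For $y\in Z_P$, let $T_P^kf(y)$ be the polynomial $w\mapsto\frac1{k!}D^kf(y)[w,\dots,w]$ on $V_P$.

We use two standard facts.

- **Traces** [12]. If $\tau>m/p$, restriction to a subspace of codimension $m$ is continuous from $W^{\tau,p}_{\rm loc}$ to $L^p_{\rm loc}$. Traces may be taken in stages.
- **Polynomial approximation** [13]. On a ball $B$, we have $\inf_{\deg R<\sigma}\|b-R\|_{W^{\sigma,p}(B)}\le C[b]_B$, where $[b]_B$ is the seminorm of order $\sigma$.

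**Definition 3 (Constrained space).** For open $U\subset\mathbb R^n$, let $\mathcal Q_\lambda(U)$ be the closed subspace of those $f\in W^{\sigma,p}(U)$ such that
$$T_P^kf(y)\in A_P\quad\text{for a.e. }y\in Z_P\cap U,\qquad\text{whenever }m_P\ge1\text{ and }1\le k<\sigma-m_P/p.\tag{5}$$

**Theorem 1 (Sobolev closure of SNs).** *In $W^{\sigma,p}(\Omega)$,*
$$\overline{\mathcal S_\lambda}=\mathcal Q_\lambda(\Omega)\quad\text{for generic }\lambda,\qquad\qquad\overline{\mathcal S}=\overline{\bigcup_{\lambda\text{ generic}}\mathcal Q_\lambda(\Omega)}.$$
*One-block networks have the same closures. Their splines may be taken piecewise linear if $\sigma\le1$, and PCHIP if $\sigma\le2$.*

The first lemma replaces networks by an algebra. Let $A_\lambda$ be the unital algebra generated by the deformed Newton sums $N_k(x)=\sum_i\lambda_ix_i^k$. Let $\mathcal E\supset A_\lambda$ be the algebra of functions
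$$x\mapsto H\Big(\sum_i\lambda_i\psi_1(x_i),\dots,\sum_i\lambda_i\psi_d(x_i)\Big)$$
on $\mathbb R^n$, where $d$ is arbitrary and $H,\psi_1,\dots,\psi_d$ are smooth. Write $\mathcal E_c$ for its compactly supported elements.

**Lemma 1 (Reduction to Newton sums).** *For every $\lambda$, generic or not, the sets $\mathcal S_\lambda$, $A_\lambda$ and $\mathcal E$ have the same closure in $W^{\sigma,p}(\Omega)$. The one-block networks described in Theorem 1 suffice.*

*Proof.* Approximating $H$ and the $\psi_j$ by polynomials in $C^r$ on compact sets gives $\mathcal E\subset\overline{A_\lambda}$.

Given $u\in\mathcal S_\lambda$, extend its univariate functions to $\mathbb R$ and mollify $H$ and $\phi$ in (2). This gives elements of $\mathcal E$ that are bounded in $W^{r,\infty}(\Omega)$ and converge uniformly to $u$. They therefore converge weakly in $W^{\sigma,p}(\Omega)$. Closed subspaces are weakly closed, so $u\in\overline{A_\lambda}$.

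Conversely, let $f$ be a polynomial in $N_1,\dots,N_k$. The vectors $a\in\mathbb R^k$ for which $\sum_ja_jt^j$ has positive derivative on $[0,1]$ form a nonempty open set. Powers of linear forms from a nonempty open set span all polynomials. Hence
$$f(x)=\sum_{q=0}^{d-1}g_q\Big(\sum_i\lambda_i\psi_q(x_i)\Big)$$
with polynomials $g_q,\psi_q$ such that $\psi_q'>0$ on $[0,1]$. Splitting $g_q(t)$ into $g_q(t)+Ct$ and $-Ct$, we may assume that $g_q'$ does not vanish on the range of its argument.

Take $\eta=2$. For small $\varepsilon>0$ and suitable constants $b_q$, there is a smooth $\phi$ with values in $(0,1)$ and $\phi'>0$ such that
$$\phi(t+2q)=b_q+\varepsilon\psi_q(t)\qquad(0\le t\le1).$$
Use a nonzero multiple of $\lambda$ with $\ell^1$ norm at most $1/3$ as the mixing vector. Then $s_q$ is an invertible affine function of $\sum_i\lambda_i\psi_q(x_i)$, and $|s_q-q|\le1/3$. The ranges of the $s_q$ are disjoint, so one smooth $\Phi$ reproduces all the $g_q$. Thus $f$ is exactly a one-block network.

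Finally, replace $\phi$ and $\Phi$ by interpolants of mesh $h$ on slightly larger intervals. Piecewise-linear interpolants converge in $W^{1,\infty}$. Where a smooth function has nonzero derivative, its PCHIP slopes are harmonic means of adjacent difference quotients and have error $O(h^2)$. The PCHIP interpolants therefore converge in $W^{2,\infty}$ near all the arguments used. By the chain rule, the networks converge in the same norms. ∎

**Lemma 2 (Local structure).** *Let $\lambda$ be generic.*

1. *If $u\in\mathcal E$, then $T_P^ku(y)\in A_P$ for all $P$, $k$ and $y\in Z_P$.*
2. *If $K\subset U\subset\mathbb R^n$ with $K$ compact and $U$ open, some $\theta\in\mathcal E_c$ is supported in $U$ and equals $1$ near $K$. Moreover, $\mathcal E_c$ contains a partition of unity on $K$ subordinate to any open cover.*
3. *Let $z$ have pattern $P$, and write $x=y+w\in Z_P\oplus V_P$. On some neighborhood of $z$, every product $a(y)R(w)$ with $a$ smooth and $R\in A_P$ agrees with an element of $\mathcal E$.*

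*Proof.* (1) Let $y_I$ be the common value of $y$ on the cluster $I$. The $k$-th Taylor term of $\sum_i\lambda_i\psi(y_i+w_i)$ is
$$\sum_{I\in P}\frac{\psi^{(k)}(y_I)}{k!}\sum_{i\in I}\lambda_iw_i^k\in A_P.$$
Now compose with the Taylor series of $H$.

(2) The functions $\sum_i\lambda_i\psi(x_i)$ with $\psi\in C_c^\infty(\mathbb R)$ extend continuously to the compact space $(\mathbb R\cup\{\infty\})^n$. Their values determine the measure $\sum_{x_i\ne\infty}\lambda_i\delta_{x_i}$. By genericity, its mass at $t$ determines the set $\{i:x_i=t\}$. So these functions separate points.

Let $U'$ be a bounded open neighborhood of a point $z$. By compactness, some finite tuple $F$ of these functions has $|F-F(z)|$ bounded away from zero outside $U'$. A bump function of $|F-F(z)|^2$ is then supported in $U'$ and equals $1$ near $z$. Choose finitely many such functions $\theta_j$ so that near each point of $K$ one of them equals $1$. The products $\theta_j\prod_{l<j}(1-\theta_l)$ and their sum have the required properties.

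(3) Let $\psi$ be $t^k$ times a cutoff near $z_I$. This shows that each cluster sum $\sum_{i\in I}\lambda_ix_i^k$ agrees with an element of $\mathcal E$ on a fixed neighborhood of $z$. We have
$$y_I=\frac{\sum_{i\in I}\lambda_ix_i}{\sum_{i\in I}\lambda_i},\qquad w_i=x_i-y_I\quad(i\in I).$$
Hence $y$ and the generators of $A_P$ are polynomials in the cluster sums. ∎

The next lemma is the main analytic step. Fix $P$ with $m=m_P\ge1$, and let $B$ be a ball about $0$ in $V=V_P$. If $P'$ refines $P$, then
$$Z_{P'}=Z_P\oplus(Z_{P'}\cap V),\qquad V=(Z_{P'}\cap V)\oplus V_{P'}.$$
So the conditions (5) for these $P'$, including $P$ itself, make sense for functions on $V$. Let $\mathcal Q'\subset W^{\sigma,p}(B)$ be the closed subspace they define.

**Lemma 3 (Approximation at a coincidence).** *Every compactly supported $b\in\mathcal Q'$ is a limit of compactly supported elements of $\mathcal Q'$, each of which agrees near $0$ with a polynomial in $A_P$.*

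*Proof.* Choose $z$ with pattern $P$, and put $\chi(w)=\theta(z+w)$ for a cutoff $\theta$ near $z$ from Lemma 2(2). We can arrange that $\chi\in C_c^\infty(B)$ and $\chi=1$ near $0$. For $0<\delta\le1$ put $\chi_\delta=\chi(\cdot/\delta)$. By Lemma 2(1), homogeneity and the Leibniz rule, multiplication by $\chi_\delta$ preserves $\mathcal Q'$.

Let $\Pi$ be the polynomials on $V$ of degree less than $\sigma$, and put $\Pi'=\Pi\cap\mathcal Q'$. A polynomial satisfying the conditions on $B$ satisfies them on all of $V$. So $\Pi'$ is invariant under dilations, and hence graded.

Since $\Pi$ is finite-dimensional, $\mathcal Q'+\Pi$ is closed. The injection $\mathcal Q'/\Pi'\to W^{\sigma,p}(B)/\Pi$ therefore has closed range and is bounded below. With the polynomial approximation inequality, this gives
$$\min_{R\in\Pi'}\|h-R\|_{W^{\sigma,p}(B)}\le C[h]_B\qquad(h\in\mathcal Q').\tag{6}$$
We also have the scaling relations
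$$[b(\delta\,\cdot)]_B=\delta^{\sigma-m/p}[b]_{\delta B},\qquad\|h(\cdot/\delta)\|_{W^{\sigma,p}(V)}\le\delta^{m/p-\sigma}\|h\|_{W^{\sigma,p}(V)}.\tag{7}$$
Apply (6) to $b(\delta\,\cdot)$, multiply by $\chi$, and scale back. We obtain $R\in\Pi'$, depending on $\delta$, with
$$\|\chi_\delta(b-R)\|_{W^{\sigma,p}(V)}\le C[b]_{\delta B}.$$
The right side tends to zero by absolute continuity of the integral. Subtracting $\chi_\delta(b-R)$, we may therefore assume that $b=R\in\Pi'$ near $0$.

Consider a homogeneous component $R_k\in\Pi'$ of $R$. If $k<\sigma-m/p$, then $R_k$ is a constant or is covered by condition (5) for $P$. In both cases $R_k\in A_P$.

If $k\ge\sigma-m/p$, then (7) shows that $\chi_\varepsilon R_k=\varepsilon^k(\chi R_k)(\cdot/\varepsilon)$ stays bounded in $W^{\sigma,p}$ as $\varepsilon\to0$. It tends to zero in $L^p$, and hence weakly in $W^{\sigma,p}$. By Mazur's lemma, some convex combinations of these functions have arbitrarily small norm. Each combination lies in $\mathcal Q'$, has compact support, and equals $R_k$ near $0$. Subtracting one for each such $k$ proves the lemma. ∎

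*Proof of Theorem 1.* Let $\lambda$ be generic. Lemmas 1 and 2(1) give $\overline{\mathcal S_\lambda}\subset\mathcal Q_\lambda(\Omega)$. By Lemma 2(1) and the Leibniz rule, multiplication by elements of $\mathcal E_c$ preserves (5).

We claim that every compactly supported $f\in\mathcal Q_\lambda(\mathbb R^n)$ lies in the closure of $\mathcal E_c$. We use induction on the largest $m_P$ among the patterns of points of $\operatorname{supp}f$.

*Step 1: localization.* By Lemma 2(2), we may assume that $f$ is supported in a small neighborhood $U=U_Z+B$ of a point $z$ of the original support. Here $P$ is the pattern of $z$, the set $U_Z\subset Z_P$ is a ball about $z$ of diameter less than $1$, and $B\subset V_P$ is a ball about $0$. We choose $U$ so that Lemma 2(3) holds on it and all its points have patterns refining $P$.

If $m_P=0$, then mollifications of $f$ lie in $\mathcal E_c$ by parts (2) and (3) of Lemma 2. This starts the induction. Assume now that $m_P\ge1$.

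*Step 2: separation of variables.* Choose $a_0\in C_c^\infty(U_Z)$ with $a_0(y)f=f$. Let $K_l(y)=c_l(1-|y|^2)_+^l$ have integral $1$ on $Z_P$. These kernels form an approximate identity, so
$$a_0(y)\int_{Z_P}K_l(y-y')f(y'+w)\,dy'\longrightarrow f\quad\text{in }W^{\sigma,p}.$$
On $U_Z\times U_Z$ the kernel is a polynomial. The left side is thus a finite sum of products $a(y)b(w)$, where $a\in C_c^\infty(U_Z)$ and $b$ is an integral of $f(y'+w)$ against a polynomial in $y'$.

This integration commutes with derivatives in $w$ and with traces. So $b$ is a compactly supported element of $\mathcal Q'$. By Lemma 3, it suffices to treat $f=a(y)b(w)$ where $b=R\in A_P$ near $0$.

*Step 3: the inductive step.* Choose $\theta\in\mathcal E_c$ supported in $U$ and equal to $1$ near the compact set $\operatorname{supp}a\subset Z_P$. Then $\theta aR\in\mathcal E_c$ by Lemma 2(3). The difference $f-\theta aR$ belongs to $\mathcal Q_\lambda(\mathbb R^n)$ and has compact support in $U\setminus Z_P$. All patterns there are strictly finer than $P$, so the induction hypothesis applies. This proves the claim.

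*Step 4: the cube.* Let $f\in\mathcal Q_\lambda(\Omega)$. The center $c$ of $\Omega$ lies in every $Z_P$. For $t<1$, the function $f_t(x)=f(c+t(x-c))$ therefore satisfies (5) on a larger cube. Also $f_t\to f$ in $W^{\sigma,p}(\Omega)$ as $t\to1$. Multiply $f_t$ by an element of $\mathcal E_c$ that is supported in the larger cube and equals $1$ on $\overline\Omega$. The claim and Lemma 1 now give $f\in\overline{\mathcal S_\lambda}$.

Finally, a fixed polynomial in $N_1,\dots,N_k$ depends continuously on $\lambda$, and generic vectors are dense. Together with Lemma 1, this gives the formula for $\overline{\mathcal S}$. ∎

### 3.2 The threshold and the planar case

**Corollary 1 (Sharp threshold).** *The set $\mathcal S$ is dense in $W^{\sigma,p}(\Omega)$ if and only if $\sigma\le1+1/p$. If $1+1/p<\sigma\le2+1/p$ and $\lambda$ is generic, then $\overline{\mathcal S_\lambda}$ consists exactly of the functions satisfying (3) for all $i,j$, in the sense of traces.*

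*Proof.* For $\sigma\le1+1/p$, the list of conditions (5) is empty.

For larger $\sigma$, take $f=x_1+x_2^2$. On $\{x_1=x_2=t\}$ we have $v_1\partial_1f+v_2\partial_2f=v_1+2tv_2$. On a fixed ball in this hyperplane, the $L^p$ norm of this function is bounded below uniformly over unit vectors $v$. By (4) and continuity of traces, $f$ has positive distance from $\mathcal S$.

If $\sigma\le2+1/p$, only $k=1$ occurs in (5). Since $A_P$ has no nonzero linear forms, the condition says that $Df$ annihilates $V_P$ along $Z_P$. The space $V_P$ is spanned by the vectors $\lambda_je_i-\lambda_ie_j$ with $i,j$ in one cluster. Taking traces in stages, we see that these conditions are equivalent to (3). ∎

**Corollary 2 (Two inputs).** *Let $n=2$ and $\sigma>1+1/p$. Then $f\in\overline{\mathcal S}$ if and only if the traces of $\partial_1f$ and $\partial_2f$ on the diagonal are linearly dependent.*

*Proof.* Necessity follows from (4) and compactness of the unit circle.

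For generic $\lambda$ and $w=t(\lambda_2,-\lambda_1)$, the first two generators of $A_P$ are
$$\lambda_1\lambda_2(\lambda_1+\lambda_2)\,t^2\quad\text{and}\quad\lambda_1\lambda_2(\lambda_2^2-\lambda_1^2)\,t^3.$$
So $A_P=\mathbb R[t^2,t^3]$, and (5) reduces to (3).

Now let $f$ satisfy (3) for some $\lambda\ne0$. Dilate about the center and mollify in the direction $(1,1)$. Both operations preserve (3), so we may assume that $\nabla f(t,t)=\psi'(t)\lambda$ with $\psi$ smooth on $[0,1]$. For generic $\lambda'$, the function $f+\sum_i(\lambda_i'-\lambda_i)\psi(x_i)$ lies in $\mathcal Q_{\lambda'}(\Omega)$. Let $\lambda'\to\lambda$. ∎

**Remark 1 (A fifth-order constraint).** For three inputs, (3) does not imply all of (5). Let $\lambda$ be generic and let $P$ have a single cluster. Quintic forms on the plane $V_P$ form a space of dimension $6$, on which (3) imposes at most three linear conditions. The quintic part of $A_P$ is spanned by $N_5$ and $N_2N_3$. Hence some quintic $R(w)$ satisfies (3) but is not in $A_P$. By Theorem 1, it belongs to $\overline{\mathcal S_\lambda}$ exactly when $\sigma\le5+2/p$.

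## 4. Case studies

### 4.1 The Poisson PINN benchmark

In this subsection $\Omega=(-1,1)^2$ and $\sigma=p=2$. Let $u^*\in C^\infty(\overline\Omega)$, with $g=\Delta u^*\not\equiv0$. Replacing the sample averages in the loss of [1] by integrals gives the population loss
$$\mathcal L(u)=\frac{\|\Delta u-g\|_{L^2(\Omega)}^2}{\|g\|_{L^2(\Omega)}^2}+\frac18\,\|u-u^*\|_{L^2(\partial\Omega)}^2.$$

**Theorem 2 (Loss floor).**

1. *We have $\inf_{\mathcal S}\mathcal L=0$ if and only if $u_x^*(t,t)$ and $u_y^*(t,t)$ are linearly dependent functions of $t$.*
2. *If they are independent, there are $c,C>0$ such that, for all small $\varepsilon>0$,*
$$c\,\varepsilon^{-2/3}\le\inf\big\{\mathcal L(u):u\in\mathcal S,\ \|u-u^*\|_{L^2(\Omega)}\le\varepsilon\big\}\le C\,\varepsilon^{-2/3}.$$
3. *For the benchmark $u^*=\sin(\pi x)\sin(\pi y^2)$ of [1], every $u\in\mathcal S$ has $\mathcal L(u)>10^{-3}$.*

Thus, on this benchmark, some sequences in $\mathcal S$ converge to the solution in $L^2$, but no sequence with bounded loss does. In particular, no minimizing sequence does.

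The explicit constant comes from the following inequality.

**Lemma 4 (Diagonal moments).** *For $\omega\in\{\pi/2,3\pi/2\}$ and $e\in H^2(\Omega)$, the vector $\Lambda_\omega(e)=\int_{-1}^1\cos(\omega t)\,\nabla e(t,t)\,dt$ satisfies*
$$|\Lambda_\omega(e)|\le\frac1{2\sqrt\omega}\|\Delta e\|_{L^2(\Omega)}+\sqrt\omega\,\|e\|_{L^2(\partial\Omega)}.$$

*Proof.* Let $D=\{(\xi,\rho):|\xi|<\rho<1\}$, and let $\Gamma$ be the union of its two sides $|\xi|=\rho$. The map $(x,y)=(\xi+1-\rho,\ \xi-1+\rho)$ is a similarity of ratio $\sqrt2$ from $D$ onto $\Omega\cap\{x>y\}$. Put $E_\pm(\xi,\rho)=\frac12\big(e(x,y)\pm e(y,x)\big)$. With all norms in $L^2$,
$$\sum_\pm\|\Delta E_\pm\|_D^2=\|\Delta e\|_\Omega^2,\qquad\sum_\pm\|E_\pm\|_\Gamma^2=\frac1{2\sqrt2}\|e\|_{\partial\Omega}^2.\tag{8}$$
On $\rho=1$ we have
$$E_-=\partial_\rho E_+=0,\qquad\partial_\rho E_-=e_y-e_x,\qquad\partial_\xi E_+=e_y+e_x.$$

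The functions
$$W_-=\cos\omega\xi\,\cosh\omega\rho-\cosh\omega\xi\,\cos\omega\rho,\qquad W_+=\sin\omega\xi\,\sinh\omega\rho-\sinh\omega\xi\,\sin\omega\rho$$
are harmonic and vanish on $\Gamma$. Since $\cos\omega=0$, on $\rho=1$ they satisfy $W_-=\cosh\omega\,\cos\omega\xi$ and $\partial_\rho W_+=\omega\cosh\omega\,\sin\omega\xi$.

Put $I_\pm=\int_{-1}^1\cos(\omega t)(e_y\pm e_x)(t,t)\,dt$. Green's formula, with one further integration by parts along $\rho=1$ for the plus sign, gives
$$\mp\cosh\omega\;I_\pm=\int_DW_\pm\,\Delta E_\pm+\int_\Gamma E_\pm\,\partial_\nu W_\pm.\tag{9}$$

By symmetry, $\int_DW_\pm^2$ is a quarter of the integral over $[-1,1]^2$, where the variables separate. This yields
$$\|W_\pm\|_D^2=\frac12\Big(\frac{\sinh2\omega}{2\omega}\mp1-\frac{\cosh^2\omega}{\omega^2}\Big)\le\frac{\cosh^2\omega}{2\omega}.$$
On $\Gamma$ we have $|\partial_\nu W_\pm|^2=2|\partial_\rho W_\pm|^2\le2\omega^2\cosh2\omega\rho$. Hence $\|\partial_\nu W_\pm\|_\Gamma^2\le4\sqrt2\,\omega\cosh^2\omega$.

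Apply Cauchy–Schwarz in (9). The lemma then follows from (8), the triangle inequality in $\mathbb R^2$, and $I_+^2+I_-^2=2|\Lambda_\omega(e)|^2$. ∎

*Proof of Theorem 2.* Write $e=u^*-u$. We begin with part (2).

*Lower bound.* Choose a smaller concentric square $\Omega'$ on whose diagonal $\gamma$ the two derivatives of $u^*$ remain independent. By (4), there is $\kappa>0$ such that $\|\nabla e\|_{L^2(\gamma)}\ge\kappa$ for all $u\in\mathcal S$. The standard trace and interpolation inequalities [14] give
$$\kappa^2\le C\|e\|_{H^1(\Omega')}\|e\|_{H^2(\Omega')}\le C\|e\|_{L^2(\Omega)}^{1/2}\|e\|_{H^2(\Omega')}^{3/2}.$$
So $\|e\|_{L^2}\le\varepsilon$ forces $\|e\|_{H^2(\Omega')}\ge c\,\varepsilon^{-1/3}$. The lower bound now follows from the interior estimate
$$\|e\|_{H^2(\Omega')}\le C\big(\|\Delta e\|_{L^2(\Omega)}+\|e\|_{L^2(\Omega)}\big).$$

*Upper bound.* Choose $\beta\in C_c^\infty(\mathbb R)$ with $\beta(0)=0$ and $\beta'(0)=1$, and put
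$$f_\delta=u^*-\frac\delta3\,\beta\Big(\frac{x-y}\delta\Big)\,(2u_x^*-u_y^*).$$
Then $2\partial_xf_\delta-\partial_yf_\delta=0$ on the diagonal, so $f_\delta\in\overline{\mathcal S}$ by Corollary 2. Moreover $\|f_\delta-u^*\|_{L^2}\le C\delta^{3/2}$ and $\|f_\delta-u^*\|_{H^2}^2\le C/\delta$. Take $\delta$ to be a small multiple of $\varepsilon^{2/3}$.

*Part (1).* If the two derivatives are dependent, apply Corollary 2. Conversely, the solution $h\in H_0^1(\Omega)$ of $\Delta h=e$ satisfies $\|h\|_{H^2}\le C\|e\|_{L^2}$, because $\Omega$ is convex [14]. Green's formula for $e$ and $h$ gives $\|e\|_{L^2}^2\le C\mathcal L(u)$. So if $\mathcal L(u)\to0$, then $\|e\|_{L^2}\to0$. In the independent case this contradicts part (2).

*Part (3).* Here
$$g=\sin(\pi x)\big[2\pi\cos(\pi y^2)-\pi^2(1+4y^2)\sin(\pi y^2)\big],$$
so $\|g\|^2\le\int_{-1}^1\big(4\pi^2+\pi^4(1+4y^2)^2\big)\,dy<1420$. Let $v$ be as in (4). For both values of $\omega$, Lemma 4 and Cauchy–Schwarz give
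$$|v\cdot\Lambda_\omega(u^*)|^2=|v\cdot\Lambda_\omega(e)|^2\le\Big(\frac{\|g\|^2}{4\omega}+8\omega\Big)\mathcal L(u)\le240\,\mathcal L(u).\tag{10}$$

Put $J_k=\int_{-1}^1\cos(k\pi t/2)\sin(\pi t^2)\,dt$. Product formulas and integration by parts give
$$\Lambda_{\pi/2}(u^*)=\tfrac\pi4\,(2J_1+2J_3,\ -J_1-3J_3),\qquad\Lambda_{3\pi/2}(u^*)=\tfrac\pi4\,(2J_1+2J_5,\ J_1-5J_5).$$
The trapezoidal rule with step $1/10$ gives $J_1\approx0.528$, $J_3\approx-0.668$ and $J_5\approx0.170$. The integrands have zero derivative at $\pm1$, and their fourth derivatives are bounded by $5\cdot10^4$. By the Euler–Maclaurin formula, the quadrature error is at most $2\cdot10^{-4}\cdot5\cdot10^4/720<0.014$. Each stated value is therefore correct to within $0.015$.

The two vectors are approximately $(-0.22,\,1.16)$ and $(1.10,\,-0.25)$. Allowing for the error, the large entries exceed $1.04$ and the small ones have modulus below $0.33$. Choose the vector whose large entry matches the coordinate of $v$ with larger modulus. Then $|v\cdot\Lambda_\omega(u^*)|\ge0.71/\sqrt2>1/2$, and (10) gives $\mathcal L(u)>1/960$. ∎

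**Remark 2 (Energy losses).** Plain SNs are dense in $H^1$. A loss that is continuous on $H^1$, such as the Dirichlet energy with a boundary penalty, therefore has the same infimum over them as over all of $H^1$.

### 4.2 Regression with piecewise-linear splines

The exponent $1+1/p$ also appears when only function values are fitted.

**Theorem 3 (First-block bottleneck).** *Let $f\in C^1([0,1]^n)$, and suppose $\partial_1f$ and $\partial_2f$ are linearly independent on $\{x_1=x_2\}$. Consider plain SNs whose first block has width $d_1$ and a piecewise-linear inner spline with $G$ knots, where $d_1G\le M$. The rest of the network is unrestricted. Then there are $c,C>0$, independent of $M\ge6$, with*
$$c\,M^{-1-1/p}\le\inf_u\|f-u\|_{L^p(\Omega)}\le C\,M^{-1-1/p}.$$

*Proof. Lower bound.* Choose two points of $\Omega\cap\{x_1=x_2\}$ at which the vectors $(\partial_1f,\partial_2f)$ are independent. Fix sufficiently small cubes centered at them. There is $\kappa>0$ such that, for every unit $v\in\mathbb R^2$, we have $|v_1\partial_1f+v_2\partial_2f|\ge\kappa$ throughout one of the cubes. Given a network, take $v\perp(\lambda_1,\lambda_2)$ and write that cube as $J\times J\times Y$.

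Divide $J$ into $2M$ equal intervals. On at least $M$ of them, all the functions $\phi(\cdot+\eta q)$ are affine. For such an interval $J'$, the network is constant in direction $v$ on $J'\times J'\times Y$. Integrating along this direction shows that the box contributes at least $c|J'|^{p+2}$ to $\|f-u\|_p^p$. Summing over the boxes gives $\|f-u\|_p^p\ge cM^{-p-1}$.

*Upper bound.* Put $K=\lfloor M/3\rfloor-1$, $d_1=K+1$ and $\eta=-1/K$. Take $\lambda$ generic and $\Phi$ the identity. Let $\phi$ have knots $-1,0,1$ and two distinct positive slopes. The first block computes $s=(s_0,\dots,s_K)$. This vector determines the values of
$$F_x(t)=\sum_i\lambda_i(x_i-t)_+$$
at $t=0,1/K,\dots,1$, because $s_0$ determines $\lambda\cdot x=F_x(0)$.

Suppose $s(x)=s(x')$. Call a closed grid cell *empty* if it contains no coordinate of $x$ or $x'$. At most $4n$ cells are nonempty. On an empty cell, $F_x$ and $F_{x'}$ are the same affine function. Comparing slopes and using genericity, we see that the same set $I$ of indices lies to the right of the cell for both points. Comparing intercepts gives $\sum_{i\in I}\lambda_ix_i=\sum_{i\in I}\lambda_ix_i'$.

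No empty cell separates $x_i$ from $x_i'$, so $|x_i-x_i'|\le4n/K$. If the coordinates of $x$ are pairwise more than $4n/K$ apart, there is an empty cell between any two of them. The intercept identities and $\lambda\cdot x=\lambda\cdot x'$ then give $x=x'$.

Let $o(x)$ be the oscillation of $f$ on the fiber of $s$ through $x$. We have shown that $o\le C/K$, and that $o=0$ outside a set of measure at most $C/K$. Thus $\|o\|_p\le CK^{-1-1/p}$.

Take a continuous partition of unity $(\theta_j)$ on $s([0,1]^n)$. Choose points $x^j$ with $s(x^j)\in\operatorname{supp}\theta_j$, and put $H=\sum_jf(x^j)\theta_j$. As the diameters of the supports tend to zero, compactness gives $\limsup|H(s(x))-f(x)|\le o(x)$. These errors are uniformly bounded, so $\limsup\|H\circ s-f\|_p\le\|o\|_p$. Finally, a second block approximates $H$ uniformly, by (1) and spline interpolation. ∎

**Remark 3 (Relation to the results of [1]).** The rate $O(G^{-2})$ in [1] assumes that the target is itself a smooth SN. For the targets of Theorem 3, plain piecewise-linear networks of fixed first width have $L^2$ error at least $cG^{-3/2}$. Six of the eight barebones regression benchmarks in [1], namely 1–5 and 7, have noise-free targets of the form (2). They therefore do not test this obstruction.

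## 5. Implementation considerations

By Theorem 1, depth, lateral mixing, later residuals and normalization after blocks all leave the closure unchanged. A repair has to act on the first block.

**Proposition 2 (Removing the constraint).** *Let $\sigma>1+1/p$, and consider admissible networks.*

1. *One-block SNs applied to the staggered inputs $(x_i+2i)_{i=1}^n$ are dense in $W^{\sigma,p}(\Omega)$.*
2. *Two-block SNs with a residual connection in the first block are dense.*
3. *One-block SNs with a residual connection are not dense.*

*Proof.* (1) With $\eta=2n$, the intervals $[0,1]+2i+\eta q$ are pairwise disjoint. So $\phi$ can be affine on each of them, with independently chosen positive slopes up to a common scale. With small equal weights $\lambda_i$, the pre-activation $s_q$ is then an affine function of $a_q\cdot x$, for arbitrary $a_q\in(0,\infty)^n$. The construction in Lemma 1 now realizes every polynomial.

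(2) Take a first block of width $n$ with $\lambda=0$, $\Phi(t)=2t+2$ and residual weight $1$. Its output is the staggered input of part (1).

(3) The residual only adds a linear function to the output. So the left side of (4) is constant on $\{x_1=x_2\}$. Since $1,t,t^2$ are linearly independent, the argument of Corollary 1 shows that $x_1^2+x_2^3$ is not in the closure. ∎

## 6. Limitations and future work

For $n\ge3$ we describe $\overline{\mathcal S}$ as the closure of a union of explicit subspaces. We have not found equations for the limits that arise as $\lambda$ becomes non-generic. Theorem 1 gives no bound on network size, and it does not cover $p=1$ or $p=\infty$.

Theorem 2 concerns the population loss, and gives no lower bound on a finite collocation set. It also assumes admissibility. The PINN experiment in [1] fixes the spline domains, and an inner spline evaluated outside its domain can create a kink or a jump. The network then need not lie in $H^2$, and its pointwise residual ignores the singular part of its Laplacian. The mean squared PDE residuals reported in [1], about $136$ and $138$, are far above our bound. We do not claim that the constraint alone explains their size.

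## 7. Conclusion

Sharing one inner function and one mixing vector preserves uniform universality, but constrains derivatives wherever two inputs coincide. The constraint is invisible in $W^{\sigma,p}$ up to and including $\sigma=1+1/p$. Above that threshold, for generic weights, the deformed Newton sums determine exactly what can be approximated. Second-order residual training lies above the threshold, and staggering the inputs restores the density it needs.
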